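# The Capability of Separately Fitted Hidden Groups in Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Bastani initialize a network with an Ω-shaped activation function by assigning orthogonal directions to groups of hidden units, fitting each group separately, and rescaling. We determine how much of the attainable fit this captures for inputs uniform on the $n$-dimensional cube. For any orthonormal basis with small entries, such as the Walsh basis, the variance of a sum of ridge functions is shown to lie asymptotically between $2/5$ and $1$ times the sum of their variances. Both constants are sharp. The initialization therefore captures asymptotically at least $40/49$ of the attainable reduction in squared error, which is sharp for the Hermite network. For general orthonormal bases the upper constant has worst-case order exactly $\sqrt n$, and the initialization can capture a vanishing fraction.

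## 1 Introduction

A three layer feedforward network computes a sum of ridge functions, that is, functions of one linear feature of the input. Its hidden units are usually trained together, since the best weights for one unit depend on all the others. Training is much cheaper when parts of the hidden layer can be fitted separately.

We consider networks whose hidden layer has $l$ groups of $N$ units, where the units of group $i$ share a unit vector $w_i\in\mathbb R^n$. The output is

$$G(x)=\sum_{i=1}^l\sum_{j=1}^N\alpha_{ij}\,\omega\Big(\frac{w_i^Tx-z_{ij}}{h_i}\Big).$$

The Hermite network of Chen and Bastani [1] has this form, with a piecewise cubic Ω-shaped (bump) function $\omega$. They propose to take orthogonal directions, for instance from the Walsh transform, to fit each group alone by least squares, and then to fit one scale factor per group. They give no error bound.

Separate fitting would be exact if the features $w_i^Tx$ were independent. On the input cube, however, orthogonal features are in general only uncorrelated. We ask whether orthogonality still decouples the groups, uniformly in $n$, $l$, $N$ and $\omega$.

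Let $X$ be uniform on $Q=[-1,1]^n$ and put $S_i=w_i^TX$.

**Definition** The *decoupling constants* of $w_1,\dots,w_l$ are the largest $A$ and the smallest $B$ such that

$$A\sum_i\operatorname{Var}g_i(S_i)\le\operatorname{Var}\sum_i g_i(S_i)\le B\sum_i\operatorname{Var}g_i(S_i)$$

whenever all $g_i(S_i)$ are square integrable.

Such constants have been studied under the name of extreme nonlinear correlations. For two variables, $B-1$ is the maximal correlation. It equals the absolute linear correlation for Gaussian pairs [2, 3] and for partial sums of an i.i.d. sequence [4, 5]. Guo and Zhang [6] show that $A$ and $B$ are the extreme eigenvalues of the linear correlation matrix for pairwise Gaussian vectors and for nested i.i.d. sums. Carlen, Carvalho and Loss [7] analyze the corresponding operator for the coordinates of a sphere. Csáki and Fischer find the maximal correlation $1/2$ for the two diagonal directions of a square (see [8]).

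A lower bound on $A$ is also a basic hypothesis in additive regression. It is classically obtained from a joint density bounded below on a product set [9], and [6] discusses how restrictive this is. Two Walsh features fill a diamond, so they satisfy neither this condition nor the Gaussian one.

The central limit theorem does not settle the question. If $X$ were uniform on the vertices of $Q$, the Walsh features would still be nearly Gaussian. Yet for $4\mid n$ we would have $\cos(\pi\sqrt n\,S_i/2)=\pm X_1\cdots X_n$ for every $i$, so that $A=0$ and $B=n$.

We will show that on the solid cube the Gaussian theorem of [6] holds asymptotically for all directions with small entries, except for a sharp factor $2/5$ in the lower bound. We know of no earlier dimension-free bound of this kind for rotated coordinates of the cube.

Section 2 proves this result. Section 3 finds the worst-case order of $B$ for arbitrary orthonormal directions, and gives explicit constants for Hadamard directions. Section 4 applies the results to the Hermite network, and Section 5 concludes.

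## 2 Decoupling Capabilities

Some basic terms are defined in the Appendix. We write $\|\cdot\|$ for the $L^2$ norm under the uniform probability measure. The letters $c,C$, and all constants implied by $O(\cdot)$, denote positive absolute constants.

Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of the Gram matrix $\Gamma=(w_i^Tw_j)$, and let $\eta=\max_{i,k}|w_{ik}|$. Let $F_i=g_i(w_i^Tx)$ have mean zero, and put

$$F=\sum_iF_i,\qquad \sigma^2=\sum_i\|F_i\|^2.$$

Finally, $\Pi$ is the orthogonal projection onto the span of the functions $x_k^2-\frac13$, $1\le k\le n$.

**Theorem 1** *There is an absolute $\eta_0>0$ such that, for all $n$, $l$ and all unit vectors $w_i$ with $\eta\le\eta_0$,*

$$(\lambda-C\eta\Lambda)\,\sigma^2\le\|F\|^2+\tfrac32\|\Pi F\|^2\le(1+C\eta)\Lambda\,\sigma^2. \tag{1}$$

*Consequently*

$$\tfrac25\lambda-C\eta\Lambda\le A\le\lambda,\qquad \Lambda\le B\le(1+C\eta)\Lambda .$$

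*For an orthonormal basis, $A=\frac25+O(\eta)$ and $B=1+O(\eta)$.*

The proof reveals the binary digits of $X$ one level at a time. At each level the unrevealed digits smooth the functions $g_i$, so that Taylor expansion applies. We first list three standard tools.

**Poincaré inequality** On a box of any dimension with sides at most $a$, we have $\operatorname{Var}\phi\le(a/\pi)^2E|\nabla\phi|^2$.

**Gram inequalities** We have $\sum_iw_{ik}^2\le\Lambda$ for each $k$. For vectors $u_i$ in a Hilbert space and real numbers $b_i$,

$$\lambda\sum_i\|u_i\|^2\le\sum_k\Big\|\sum_iw_{ik}u_i\Big\|^2\le\Lambda\sum_i\|u_i\|^2,\qquad \sum_k\Big(\sum_iw_{ik}^2b_i\Big)^2\le\Lambda\sum_ib_i^2. \tag{2}$$

The last inequality follows from Cauchy–Schwarz.

**Fourier expansion** (see [10]) Let $\varepsilon$ be uniform on $\{\pm1\}^n$. Write a function of $\varepsilon$ as $v=a_kv+\varepsilon_kd_kv$, where $a_kv$ and $d_kv$ do not depend on $\varepsilon_k$. For $t=1,2$ put $\|v\|_{(t)}^2=\sum_I\hat v(I)^2/(t+|I|)$, which is at most $\|v\|^2$. Then

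$$\operatorname{Var}v=\sum_k\|d_kv\|_{(1)}^2,\qquad \|v\|_{(1)}^2=\|a_kv\|_{(1)}^2+\|d_kv\|_{(2)}^2. \tag{3}$$

The first lemma uses the integration by parts device of Malliavin calculus. Related bounds for sums of independent variables appear in [11].

**Lemma 1** *There is an absolute $p_*\in(0,\frac12]$ with the following property. Let $w\in\mathbb R^n$, $\delta>0$, $0\le p_k\le p_*$, $\sum_kp_k=1$ and $\delta^2p_k\le w_k^2$. Then for $0\le r\le4$ there is a function $\psi_r$ of the coordinates with $p_k>0$ such that $\|\psi_r\|_{L^4}+\|\nabla\psi_r\|\le C$ and*

$$\delta^rE[\chi\,g^{(r)}(w^TX)]=E[\chi\,\psi_r\,g(w^TX)]$$

*for every polynomial $g$ and every bounded function $\chi$ of the other coordinates.*

**Proof.** Condition on the coordinates with $p_k=0$. For the others put $c_k=\delta p_k/w_k$, so that $c_k^2\le p_k$. Define

$$L=\sum_kc_k(1-x_k^2)\partial_k,\qquad \tau=\sum_kp_k(1-x_k^2),\qquad Z=2\sum_kc_kx_k .$$

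Then $L[g(w^Tx)]=\delta\tau g'(w^Tx)$, and integration by parts gives $E[Lv]=E[Zv]$. The identity therefore holds with

$$\psi_0=1,\qquad \psi_{r+1}=Z\psi_r/\tau-L(\psi_r/\tau).$$

No boundary terms arise, because $\tau>0$ on almost every closed axis-parallel chord of $Q$. Integrability follows from the estimates below.

Call $\sum_kb_kq(x_k)$ *tame* if $|b_k|\le p_k$ and $q$ is a polynomial. Such a function and its gradient are bounded in terms of $q$ alone. The functions $\tau$ and $LZ$ are tame, and $L$ preserves tameness. Hence $\psi_r$ is a fixed polynomial in $Z$, $1/\tau$ and tame functions whose $q$ come from a fixed finite list.

We have $|\nabla Z|\le2$, and each moment of $Z$ is bounded by Hoeffding's inequality. Also $\tau\ge\prod_k(1-x_k^2)^{p_k}$. So when $2ap_*\le1$, Jensen's inequality gives

$$E\tau^{-a}\le\prod_k\big(E(1-X_k^2)^{-1/2}\big)^{2ap_k}=(\pi/2)^{2a}.$$

Only finitely many exponents $a$ are needed, and Hölder's inequality completes the proof. Q.E.D.

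Let $E_m$ denote averaging over the dyadic cubes of generation $m$, and let $D_m=E_m-E_{m-1}$. For $u$ on $Q$ put $u^{[m]}(x)=u(z+2^{-m}x)$, where $z$ is the center of a uniformly chosen cube of generation $m$. Then $E\|D_ju^{[m]}\|^2=\|D_{m+j}u\|^2$. This rescaling preserves the direction of a ridge function.

**Definition** A nonnegative functional $\nu$ is *controlled by $b$* if $\nu(u)\le\sum_{j\ge1}b_j\|D_ju\|$, where the $b_j\ge0$ do not depend on $u$ and $\sum_jb_j\le b$.

By Cauchy–Schwarz, such a functional satisfies

$$\sum_{m\ge0}E\,\nu(u^{[m]})^2\le b^2\operatorname{Var}u. \tag{4}$$

Let $\varepsilon^{k,s}$ be $\varepsilon$ with its $k$th coordinate replaced by $s$. For functions $h,u,\phi$ on $Q$ put

$$|h|_k=\sup_{|s|\le1}\big(E\,h(\varepsilon^{k,s})^2\big)^{1/2},\qquad T_\phi u(y)=E\Big[u\Big(\frac{y+X}2\Big)\phi(X)\Big].$$

Note that $\|h(\varepsilon)\|\le|h|_k$.

**Lemma 2** *Let $\|\psi\|_{L^4}+\|\nabla\psi\|\le C$.*

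*(a) The functional $\max_k|T_\psi(u-Eu)|_k$ is controlled by $C$.*

*(b) Let $0<\delta\le1$. Suppose that $\psi$ does not depend on $x_1$, and that $\chi(x_1)$ vanishes for $|x_1|<1-\delta$, is bounded by $C$, and has Lipschitz constant at most $C/\delta$. Then for $k\ne1$ the functional $|T_{\chi\psi}(u-Eu)|_k$ is controlled by $C\sqrt\delta$.*

**Proof.** Fix $k$ and $s$, and put $y=\varepsilon^{k,s}$. The point $(y+X)/2$ has density at most $2$ with respect to the uniform measure. Hence, for all $v$,

$$\|T_\phi v(y)\|\le\sqrt2\,\|\phi\|\,\|v\|. \tag{5}$$

Now take $v=D_ju$. For $j=1$ we use (5) directly. For $j\ge2$, the function $v$ has mean zero on each cube of generation $j-1$. Under $x\mapsto(y+x)/2$ these cubes pull back to a partition of $Q$ into boxes with sides at most $2^{3-j}$. The partition does not depend on $\varepsilon$. Each box maps onto a whole cube, except the boxes in at most two slabs orthogonal to the $k$th axis. The union $U$ of these slabs has probability at most $2^{3-j}$.

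On each box outside $U$ we may subtract from $\phi$ its average without changing $T_\phi v(y)$. So (5) and the Poincaré inequality give

$$\|T_\phi v(y)\|\le C\big(2^{-j}\|\nabla\phi\|+\|\phi1_U\|\big)\|v\|.$$

For $\phi=\psi$ the factor multiplying $\|v\|$ is at most $C2^{-j/4}$. This proves (a).

For $\phi=\chi\psi$ and $k\neq1$, independence bounds the factor by $C\sqrt\delta\,\big((2^j\delta)^{-1}+2^{-j/4}\big)$. We use this when $2^j\delta>1$.

When $2^j\delta\le1$, note that $T_\phi v(y)$ only involves points whose first coordinate is within $\delta/2$ of $\{-1,0,1\}$. These fill at most a fraction $2^j\delta$ of any cube of generation $j$, and $v$ is constant on such cubes. Thus (5) gives the factor $C\sqrt\delta\,(2^j\delta)^{1/2}$. Summing over $j$ proves (b). Q.E.D.

For $u=g(w^Tx)$ with $g$ a polynomial, define

$$H^{(r)}(y)=2^{-r}E\,g^{(r)}\big(w^T(y+X)/2\big),\qquad H=H^{(0)}.$$

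Then $\partial_kH^{(r)}=w_kH^{(r+1)}$, and $H(\varepsilon)$ is the value of $E_1u$ on the orthant $\varepsilon$. We have

$$d_kH^{(r)}=\frac{w_k}2\int_{-1}^1H^{(r+1)}(\varepsilon^{k,s})\,ds .$$

Taylor's formula and the error formula of the trapezoidal rule now give, in $L^2(\varepsilon)$,

$$\|d_kH\|\le|w_k|\,|H'|_k,\qquad \|d_kH^{(r)}-w_kH^{(r+1)}\|\le2w_k^2\,|H^{(r+2)}|_k, \tag{6}$$

$$\|d_kH-w_ka_kH'\|\le|w_k|^3\,|H'''|_k. \tag{7}$$

Put $\nu(u)=\max_{1\le r\le4}\max_k|H^{(r)}|_k$. We write $H_i$ and $\nu_i$ for the objects attached to $F_i$, and $\bar\nu^2=\sum_i\nu_i^2$. The next lemma treats one level of digits. It does not use the means of the $F_i$.

**Lemma 3** *For polynomials $g_i$,*

$$\|D_1F\|^2=\sum_k\Big\|\sum_iw_{ik}H_i'\Big\|_{(1)}^2-\frac1{32}\sum_k(E\,\partial_k^2F)^2+O(\eta\Lambda\bar\nu^2), \tag{8}$$

$$\sum_k\|D_1\partial_k^2F\|^2=O(\eta\Lambda\bar\nu^2). \tag{9}$$

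**Proof.** Put

$$U_k=\sum_iw_{ik}H_i',\qquad Y_k=\sum_iw_{ik}^2H_i''=\tfrac14E_1\partial_k^2F .$$

By (2), both $\sum_k\|U_k\|^2$ and $\sum_k\|Y_k\|^2$ are at most $\Lambda\bar\nu^2$. By (6) and (7), the functions $d_k\sum_iH_i-a_kU_k$ and $d_kU_k-Y_k$ have norm at most $2\sum_i|w_{ik}|^3\nu_i$. By (2), the squares of these bounds sum over $k$ to at most $4\eta^2\Lambda\bar\nu^2$. The two identities (3) therefore give

$$\|D_1F\|^2=\sum_k\|U_k\|_{(1)}^2-\sum_k\|Y_k\|_{(2)}^2+O(\eta\Lambda\bar\nu^2).$$

Since $0\le\|Y_k\|_{(2)}^2-\frac12(EY_k)^2\le\operatorname{Var}Y_k$, both assertions follow once we show that $\sum_k\operatorname{Var}Y_k=O(\eta\Lambda\bar\nu^2)$.

With $M_{ij}=\sum_kw_{ik}^2w_{jk}^2$, this sum equals $\sum_{i,j}M_{ij}\operatorname{Cov}(H_i'',H_j'')$. By (3) and (6),

$$\operatorname{Cov}(H_i'',H_j'')=\sum_k\langle d_kH_i'',d_kH_j''\rangle_{(1)}=\Gamma_{ij}\langle H_i''',H_j'''\rangle_{(1)}+O(\eta\,\nu_i\nu_j).$$

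So the sum is at most $C\sum_{i,j}M_{ij}(|\Gamma_{ij}|+\eta)\nu_i\nu_j$. Now $M_{ij}\le\eta^2$, $\sum_jM_{ij}\le\Lambda$ and $\sum_j\Gamma_{ij}^2\le\Lambda$. By Cauchy–Schwarz, the symmetric nonnegative matrix $M_{ij}(|\Gamma_{ij}|+\eta)$ has row sums, and hence norm, at most $2\eta\Lambda$. Q.E.D.

**Proof of Theorem 1.** Take $\eta_0^2\le p_*/2$. By density we may assume that the $g_i$ are polynomials. Lemma 1 with $\delta=1$ and $p_k=w_k^2$ gives $H^{(r)}=T_{\psi_r}(u-Eu)$ for $1\le r\le4$. Hence $\nu$ is controlled by $C$, by Lemma 2(a).

Let $J_i$ be the sequence, indexed by $m\ge0$, of the functions $H'$ attached to $F_i^{[m]}$. Give such sequences the Hilbert norm $(\sum_mE\|\cdot\|_{(1)}^2)^{1/2}$. Apply Lemma 3 to $F^{[m]}$, average over the cube, and sum over $m$ using (4). Since $\partial_k^2(F^{[m]})=4^{-m}(\partial_k^2F)^{[m]}$, we obtain

$$\|F\|^2=\sum_k\Big\|\sum_iw_{ik}J_i\Big\|^2-\frac1{32}\sum_k\sum_{m\ge0}16^{-m}\|E_m\partial_k^2F\|^2+O(\eta\Lambda\sigma^2),$$

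$$\sum_k\sum_{m\ge1}16^{-m}\|D_m\partial_k^2F\|^2=O(\eta\Lambda\sigma^2).$$

For every $v$,

$$\sum_{m\ge0}16^{-m}\|E_mv\|^2=\frac{16}{15}\Big((Ev)^2+\sum_{m\ge1}16^{-m}\|D_mv\|^2\Big).$$

Therefore

$$\|F\|^2+\frac1{30}\sum_k(E\,\partial_k^2F)^2=\sum_k\Big\|\sum_iw_{ik}J_i\Big\|^2+O(\eta\Lambda\sigma^2). \tag{10}$$

Lemma 1 gives $|Eg_i''(S_i)|\le C\|F_i\|$. So (10), applied to the single function $F_i$, yields $\|J_i\|^2=(1+O(\eta))\|F_i\|^2$. By (2), the left side of (10) lies between the two bounds in (1).

It remains to identify its second term. Let $\rho(t)=(1-t^2)^2/12$, which has mean $2/45$ and satisfies $\rho''=t^2-\frac13$. Two integrations by parts give

$$\langle F,x_k^2-\tfrac13\rangle=\sum_iw_{ik}^2\,E[\rho(X_k)g_i''(S_i)].$$

Let $\rho_1$ be the primitive of $\rho-\frac2{45}$ that vanishes at $\pm1$. Then

$$E\big[(\rho(X_k)-\tfrac2{45})g_i''(S_i)\big]=-w_{ik}E[\rho_1(X_k)g_i'''(S_i)]=O(\eta\|F_i\|).$$

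The last step is Lemma 1 with $\delta^2=1-w_{ik}^2$, $p_k=0$, and $p_{k'}=w_{ik'}^2/\delta^2$ for $k'\ne k$.

By (2), the vectors $(\langle F,x_k^2-\frac13\rangle)_k$ and $\frac2{45}(E\,\partial_k^2F)_k$ thus differ by $O(\eta\sqrt\Lambda\,\sigma)$, and the second has length $O(\sqrt\Lambda\,\sigma)$. The functions $x_k^2-\frac13$ are orthogonal with squared norm $4/45$. Hence

$$\|\Pi F\|^2=\frac1{45}\sum_k(E\,\partial_k^2F)^2+O(\eta\Lambda\sigma^2),$$

and (1) follows.

The bounds on $A$ and $B$ follow from $0\le\|\Pi F\|\le\|F\|$ and from taking linear $g_i$. For an orthonormal basis take $F_i=S_i^2-\frac13$. Then $F=|x|^2-\frac n3$, $\|F\|^2=\frac{4n}{45}$ and $\|F_i\|^2=\frac29-\frac2{15}\sum_kw_{ik}^4$. So $A\le2/(5-3\eta^2)$. Q.E.D.

From now on we decrease $\eta_0$ so that $C\eta_0\le\frac12$ in (1).

The limits $2/5$ and $1$ are thus the same for the Walsh basis, the discrete cosine basis and a typical random orthonormal basis. The case $l=2$ shows that the maximal correlation of $S_1$ and $S_2$ is $|w_1^Tw_2|+O(\eta)$, which is a form of Gebelein's inequality for the cube.

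## 3 Generalization and Further Discussion

The coordinate basis has $\eta=1$ and $A=B=1$, so one might expect the assumption of small entries to be unnecessary. The next theorem shows that it is needed, and gives the exact order of the loss in $B$ without it.

**Theorem 2** *For arbitrary unit vectors, $B\le C\sqrt{l\Lambda}$. The orthonormal basis $w_i=e_i-\frac2n(1,\dots,1)^T$, where $e_i$ are the coordinate vectors, has $B\ge c\sqrt n$.*

For the upper bound we need a substitute for the control of $\nu$. Let $u=g(w^Tx)$, with $w$ any unit vector and $g$ a polynomial. Let $\xi_k$ and $\zeta^*$ be the sequences, indexed by $m\ge0$, of the functions $d_kH$ and $H'$ attached to $u^{[m]}$. We now use the norm $(\sum_mE\|\cdot\|^2)^{1/2}$.

**Lemma 4** *For $0<\kappa\le1$, one of the choices $\zeta=\zeta^*$ and $\zeta=0$ satisfies*

$$\|\zeta\|^2+\sum_k\frac{\|\xi_k-w_k\zeta\|^2}{w_k^2+\kappa^2}\le\frac C\kappa\operatorname{Var}u .$$

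**Proof.** Assume $\operatorname{Var}u=1$ and $|w_1|\ge|w_2|\ge\cdots$. If $|w_1|\le\eta_0$, then $\nu$ is controlled by $C$, and $\zeta=\zeta^*$ works by (4) and (6). So let $|w_1|>\eta_0$.

For $0<\delta\le1$ put $\chi(x_1)=\big(1-(1-|x_1|)/\delta\big)_+^2$. Both $\chi$ and $\delta\chi'$ satisfy the conditions of Lemma 2(b), and $1-\chi$ vanishes at $\pm1$. Subtracting a constant, assume $Eu=0$, and write $\tilde g(t)=g((w^Ty+t)/2)$. Integration by parts in $x_1$ gives

$$H^{(r)}(y)=w_1^{-1}E[\chi'\,\tilde g^{(r-1)}(w^TX)]+E[\chi\,\tilde g^{(r)}(w^TX)]. \tag{11}$$

We use this identity twice.

First we show that

$$\|\xi_k\|^2\le C|w_k|\quad\text{for every }k. \tag{12}$$

For $k=1$ this follows from $\|d_1H\|\le\|D_1u\|$, and it is trivial if $w_k=0$. Otherwise take $\delta=|w_k|$ and $r=1$. Multiply (11) by $w_k/2$ and integrate over $y_k\in[-1,1]$. The second term becomes $d_kT_\chi u$, so

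$$\|d_kH\|\le C|T_{\delta\chi'}u|_k+|T_\chi u|_k .$$

Lemma 2(b) and (4) give (12).

Second, let $R=\lceil1/p_*\rceil+1$ and $b=|w_R|$, with $b=0$ if $n<R$. Take

$$\delta^2=\sum_{k\ge2}\min(w_k^2,b^2),\qquad\text{so that}\qquad \sum_{k>R}w_k^2\le\delta^2\le1 .$$

If $b>0$, Lemma 1 applies with $p_1=0$ and $p_k=\min(w_k^2,b^2)/\delta^2\le p_*$ for $k\ge2$. It turns (11) into

$$H^{(r)}=\delta^{-r}\big(w_1^{-1}T_{\delta\chi'\psi_{r-1}}u+T_{\chi\psi_r}u\big).$$

Thus $|H^{(r)}|_k$ is controlled by $C\delta^{1/2-r}$ for $k\ne1$ and $r=1,2$. We now apply (4) and (6) in two cases.

If $\delta\ge\kappa$, take $\zeta=\zeta^*$. Then $\|\zeta\|^2\le C/\delta$, and $\|\xi_k-w_k\zeta\|^2\le Cw_k^4\delta^{-3}$ for $k>R$. These indices contribute at most $C/\delta\le C/\kappa$ to the sum.

If $\delta<\kappa$, take $\zeta=0$. For $k>R$ we have $\|\xi_k\|^2\le Cw_k^2/\delta$, or $\xi_k=0$ if $\delta=0$. These indices contribute at most $C\delta/\kappa^2\le C/\kappa$.

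In both cases, by (12), each index $k\le R$ contributes at most $C|w_k|/(w_k^2+\kappa^2)+2\|\zeta\|^2\le C/\kappa$. Q.E.D.

**Proof of Theorem 2.** We may assume that the $g_i$ are polynomials. Take $\kappa=\sqrt{\Lambda/l}\le1$, so that $\sum_i(w_{ik}^2+\kappa^2)\le2\Lambda$. Let $\xi_{ik}$ and $\zeta_i$ be given by Lemma 4 for $F_i$. By (3) at each level, then (2) and Cauchy–Schwarz,

$$\|F\|^2\le\sum_k\Big\|\sum_i\xi_{ik}\Big\|^2\le2\Lambda\sum_i\|\zeta_i\|^2+4\Lambda\sum_{i,k}\frac{\|\xi_{ik}-w_{ik}\zeta_i\|^2}{w_{ik}^2+\kappa^2}\le C\sqrt{l\Lambda}\,\sigma^2 .$$

For the example we may assume $n$ large, since $B\ge1$. Let $F_i$ be the indicator of $\{S_i>1\}$ minus its mean. With $Z=-n^{-1/2}\sum_{k\ge2}X_k$ we have $S_1=(1-\frac2n)X_1+2Z/\sqrt n$. Hence

$$\Pr(S_1>1\mid Z)=\min\Big(1,\frac{(\sqrt n\,Z-1)_+}{n-2}\Big).$$

The variable $Z$ has bounded moments and tends in law to a centered normal variable of variance $\frac13$. So $\Pr(S_1>1)\le C/\sqrt n$ and $\sqrt n\,E[Z1_{S_1>1}]\to\frac16$.

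Let $Y=-n^{-1/2}\sum_kX_k=Z-X_1/\sqrt n$, which has $\|Y\|^2=\frac13$. By symmetry, $\langle F,Y\rangle=nE[Y1_{S_1>1}]\ge c\sqrt n$. Thus $\|F\|^2\ge cn$, whereas $\sigma^2\le C\sqrt n$. Q.E.D.

Theorem 1 is informative only in high dimension. For Walsh directions, and Hadamard directions in general, symmetry gives explicit constants.

**Theorem 3** *If the $w_i$ are distinct normalized rows of a Hadamard matrix of order $n\ge8$, then $A\ge\frac13$ and $B\le2$.*

We start from the square, where the computation is classical (compare [8]).

**Lemma 5** *Let $v(x_1+x_2)$ have mean zero on $[-1,1]^2$. Let $v_e$ be its part even in both variables and $v_o$ its part odd in both. Then $\|v_o\|^2\le3\|v_e\|^2$ and $\|v_e\|^2\le2\|v_o\|^2$.*

**Proof.** We may assume that $v$ is even, so that $v(x_1\pm x_2)=v_e\pm v_o$. The pair $(s,t)=\frac12(|X_1+X_2|,|X_1-X_2|)$ is uniform on the triangle $s,t\ge0$, $s+t\le1$. Thus $E[t^d\mid s]=(1-s)^d/(d+1)$. The self-adjoint conditional expectation operator therefore has the orthogonal polynomials as eigenfunctions, with eigenvalues $(-1)^d/(d+1)$. For $d\ge1$ these lie in $[-\frac12,\frac13]$. Hence $\|v_e\|^2-\|v_o\|^2$ lies between $-\frac12$ and $\frac13$ times $\|v_e\|^2+\|v_o\|^2$. Q.E.D.

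**Proof of Theorem 3.** We may use all $n$ rows, and we note that $4\mid n$. As in [7], we first reduce to two features. All pairs $(S_i,S_j)$ with $i\ne j$ have the same symmetric law. Put $K(g)=E[g(S_1)g(S_2)]$, $\|g\|=\|g(S_1)\|$ and $\bar g=\frac1n\sum_ig_i$. Then

$$\|F\|^2-\sigma^2=n(n-1)K(\bar g)-\sum_iK(g_i-\bar g),\qquad \sigma^2=n\|\bar g\|^2+\sum_i\|g_i-\bar g\|^2 .$$

It therefore suffices to prove, for $g$ of mean zero,

$$-\tfrac23\|g\|^2\le(n-1)K(g)\le\|g\|^2. \tag{13}$$

Let $u=g(n^{-1/2}\sum_kx_k)$. Let $r_s$ be the squared norm of the part of $u$ that is odd in $s$ given variables and even in the rest. Put $\pi_s=\binom nsr_s$, so that $\|g\|^2=\sum_s\pi_s$.

Two rows differ in exactly half of their signs. Hence $K(g)$ is the sum over $s$ of $r_s$ times the coefficient of $z^s$ in $(1-z^2)^{n/2}$. Thus $(n-1)K(g)=\sum_sc_s\pi_s$, where $c_s=0$ for odd $s$ and

$$c_0=n-1,\qquad c_{s+2}=-\frac{s+1}{n-s-1}\,c_s,\qquad c_{n-s}=c_s .$$

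In particular $c_2=-1$, $c_4=\frac3{n-3}$, and $|c_s|\le\frac35$ for $4\le s\le n-4$.

Split the variables into $m=n/2$ pairs. Let $q_{a,b}$ be the squared norm of the component of $u$ that is

- odd in both variables on each of $a$ given pairs,
- even in both variables, with mean zero, on each of $b$ other given pairs, and
- constant on the remaining pairs.

Then $q_{0,0}=0$ and $r_{2a}=\sum_b\binom{m-a}bq_{a,b}$. Projections acting on other pairs preserve dependence on a pair through its sum. So Lemma 5 gives $q_{a+1,b}\le3q_{a,b+1}$ and $q_{a,b+1}\le2q_{a+1,b}$ for $a+b<m$.

Using $\binom{t-1}{b-1}\le\binom tb\le t\binom{t-1}{b-1}$ for $b\ge1$, we obtain

$$r_0\le nr_2,\qquad r_{2a+2}\le3r_{2a},\qquad r_2\le3q_{0,1}+(n-2)r_4\le\tfrac6nr_0+(n-2)r_4 .$$

For $n\ge8$ these imply

$$(n-1)\pi_0\le2\pi_2,\qquad (n-1)\pi_n\le\pi_{n-2},$$

$$\pi_2\le3(n-1)\pi_0+\frac{12}{n-3}\pi_4,\qquad \pi_{n-2}\le\frac6{n-3}\pi_{n-4}.$$

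The first line gives the upper bound in (13). The second gives

$$(n-1)K(g)+\tfrac23\|g\|^2\ge\sum_{s=4}^{n-4}\big(c_s+\tfrac23\big)\pi_s-\frac{4\pi_4+2\pi_{n-4}}{n-3}.$$

The right side is nonnegative, because every $c_s+\frac23$ in the sum is positive and $c_4+\frac23=c_{n-4}+\frac23\ge\frac6{n-3}$. Q.E.D.

## 4 Network Example

The Hermite network uses $\omega(t)=1-3t^2+2|t|^3$ for $|t|\le1$, and $\omega(t)=0$ otherwise. The $N\ge2$ knots $z_{ij}$ of group $i$ have spacing $h_i$ and run from the minimum to the maximum of $w_i^Tx$ on $Q$. The units of a group sum to $1$, so each group can represent constants.

We study the initialization of [1] for a centered target $f\in L^2(Q)$, with all least squares fits taken in $L^2(Q)$. Let $V_i$ be the space of mean-zero outputs of group $i$, let $P_i$ be the orthogonal projection onto $V_i$, and put $V=\sum_iV_i$.

Fitting group $i$ alone gives $P_if$. Fitting the scale factors then gives

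$$f_0=\text{the projection of }f\text{ onto }\operatorname{span}\{P_1f,\dots,P_lf\}.$$

Fitting all output weights jointly would give the projection $f^*$ of $f$ onto $V$. The two procedures reduce the squared error by $\|f_0\|^2$ and $\|f^*\|^2$ respectively, and $\|f^*\|^2=\|f_0\|^2+\|f^*-f_0\|^2$.

**Theorem 4** *The following hold for every $N$. They also hold for arbitrary finite-dimensional spaces $V_i$ of mean-zero functions of $w_i^Tx$.*

*(a) For Hadamard directions with $n\ge8$, $\ \|f^*-f_0\|\le\frac57\|f^*\|$.*

*(b) For orthonormal directions with $\eta\le\eta_0$, $\ \|f^*-f_0\|\le(\frac37+C\eta)\|f^*\|$.*

*(c) Under the assumptions of (b), every $f\in V$ satisfies*

$$\Big\|f-\sum_iP_i\big(f+\tfrac32\Pi f\big)\Big\|\le C\eta\|f\|.$$

Thus the initialization achieves at least $24/49$ of the attainable reduction in case (a), and at least $40/49-O(\eta)$ in case (b). By (c), for a target that the network can represent, one quadratic correction makes separate fitting asymptotically exact.

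**Proof.** Let $W:\bigoplus_iV_i\to L^2(Q)$ be the summation map, and put $P=\sum_iP_i=WW^*$. In all three cases $A>0$. The spectrum of $W^*W$, and hence that of $P$ on $V$, lies in $[A,B]$.

The function $f_0$ is also the projection of $f^*$ onto the span of the $P_if$, and this span contains every multiple of $Pf^*$. The classical Richardson–Kantorovich estimate gives

$$\|f^*-f_0\|\le\Big\|f^*-\frac2{A+B}Pf^*\Big\|\le\frac{B-A}{B+A}\|f^*\|.$$

Now (a) and (b) follow from Theorems 3 and 1.

For orthonormal directions, (1) says that $\|W^*(I+\frac32\Pi)W-I\|\le C\eta$. Apply this operator to $W^{-1}f$ and then apply $W$. Since $A\ge\frac15$ and $B\le\frac32$, we obtain (c). Q.E.D.

The last theorem shows that $3/7$ cannot be improved, and that orthogonality alone guarantees no fixed fraction.

**Theorem 5** *Consider the Hermite network with $l=n$.*

*(a) For the Walsh basis there is a quadratic polynomial $f$ with*

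$$\lim_{N\to\infty}\frac{\|f^*-f_0\|}{\|f^*\|}=\frac37+O(n^{-1/2}).$$

*(b) For the orthonormal basis of Theorem 2 there is $f\ne0$ with $f^*\to f$ as $N\to\infty$, but*

$$\limsup_{N\to\infty}\|f_0\|^2\le Cn^{-1/2}\|f\|^2 .$$

**Proof.** We may assume $n$ large. In both cases a group of symmetries of $Q$ permutes the directions transitively. In (a) it consists of the sign changes given by the Walsh rows, and in (b) of the coordinate permutations. If $f$ is invariant, the group permutes the $P_if$, so $f_0$ is invariant. Averaging $f_0=\sum_ic_iP_if$ over the group shows that $f_0$ is the projection of $f$ onto the line spanned by $Pf$.

For continuous $g$, the sums $\sum_jg(z_{ij})\,\omega((t-z_{ij})/h_i)$ converge uniformly to $g$ on the range of $S_i$ as $N\to\infty$. Hence $P_i$ converges strongly to the projection onto all mean-zero functions of $S_i$. Let $P_\infty$ be the sum of these limits. For invariant $f$ in the closed span of the limit spaces, with $P_\infty f\ne0$, we have $f^*\to f$ and

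$$\frac{\|f_0\|^2}{\|f\|^2}\longrightarrow\frac{\langle f,P_\infty f\rangle^2}{\|f\|^2\,\|P_\infty f\|^2}. \tag{14}$$

(a) Let $f_1$ and $f_2$ be the normalizations of $x_1$ and $|x|^2-\frac n3$. They are invariant and orthogonal, and both are sums of ridge functions in the Walsh directions. Also $\Pi f_1=0$ and $\Pi f_2=f_2$. The proof of Theorem 4(c) applies to the limit spaces. So, up to errors of norm $O(n^{-1/2})$, we have $P_\infty f_1=f_1$ and $P_\infty f_2=\frac25f_2$. For $f=\sqrt2f_1+\sqrt5f_2$ the limit in (14) is

$$\frac{4^2}{7\cdot\frac{14}5}+O(n^{-1/2})=\frac{40}{49}+O(n^{-1/2}).$$

(b) Let $W_0$ be the summation map on mean-zero tuples $(g(S_1),\dots,g(S_n))$. It is injective, as one sees by differentiating along $w_1$ in the sense of distributions. Hence $W_0^*W_0$ is unitarily equivalent to $W_0W_0^*=P_\infty$ on the closure of the range of $W_0$.

Linear $g$ gives the Rayleigh quotient $1$ for $W_0^*W_0$, and the proof of Theorem 2 gives one of at least $c\sqrt n$. So the spectrum meets $[0,1]$ and has maximum $\beta\ge c\sqrt n$. In the closure of the range, choose unit vectors $v_1$ and $v_2$ in the spectral subspaces of $P_\infty$ for $[0,2]$ and $[\beta/2,\beta]$. For $f=v_1+\beta^{-1/2}v_2$ we have

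$$\|f\|\ge1,\qquad \langle f,P_\infty f\rangle\le3,\qquad \|P_\infty f\|^2\ge\beta/4 .$$

The limit in (14) is therefore at most $36/\beta$. Q.E.D.

## 5 Conclusion

On the cube, hidden groups with orthonormal directions of small entries interact, up to an error $O(\eta)$, only through the squares of the inputs. This holds for every activation function and every number of units. It gives the sharp constants $2/5$ and $1$, and the sharp asymptotic error ratio $3/7$ for the initialization of the Hermite network. For general orthonormal directions the upper constant can be of order $\sqrt n$, and the initialization can fail.

We have not determined the worst-case order of $A$ over all orthonormal bases, or estimated $C$ and $\eta_0$ numerically. Finite training sets and other input distributions also remain to be studied.

## Appendix

**Definition** A *Hadamard matrix* is a square matrix with entries $\pm1$ and orthogonal rows. Its rows are normalized by dividing by $\sqrt n$.

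**Definition** For $n=2^d$, the *Walsh matrix* has entries $(-1)^{a^Tb}$ with $a,b\in\{0,1\}^d$, the first column being $b=0$. It is a Hadamard matrix whose rows form a group under entrywise multiplication. Its normalized rows are the *Walsh basis*.

**Definition** The *dyadic cubes of generation $m$* are the $2^{mn}$ cubes obtained by dividing each side of $Q$ into $2^m$ equal parts.

**Definition** The *Fourier coefficients* of a function $v$ on $\{\pm1\}^n$ are $\hat v(I)=E[v(\varepsilon)\prod_{k\in I}\varepsilon_k]$, for $I\subseteq\{1,\dots,n\}$.

**Definition** The *maximal correlation* of two random variables $S$ and $S'$ is the supremum of the correlations of $g(S)$ and $g'(S')$ over all functions $g,g'$ for which these have finite positive variance.
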